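# A SHORT PROOF OF STRONG CONVERGENCE, UNDER CORRECTED HYPOTHESES, OF A HALPERN-TYPE INERTIAL ALGORITHM FOR SPLIT VARIATIONAL INEQUALITIES AND FIXED POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the strong convergence theorem of Mebawondu, Jolaoso, Abass, Oyewole and Aremu for a Halpern-type inertial algorithm in real Hilbert spaces. The proof uses one recursive inequality and one weak cluster point. It needs neither a preliminary bound on the iterates nor a lemma on subsequences of real sequences. The published statement has to be corrected. We delete an ordering of the parameters that contradicts its other hypotheses, and we state three properties that its proof uses: the composed mapping $T$ is quasi-nonexpansive, $I-T$ is demiclosed at zero, and the monotone operator is continuous (hemicontinuity suffices). Counterexamples show that none of the three can be omitted. Without the third, the iterates still converge strongly, to the nearest solution of the problem with the variational inequality taken in Minty's sense.

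**Keywords** Halpern iteration, inertial method, split variational inequality, quasi-nonexpansive mapping, demiclosedness.

**MSC(2010)** 47H05, 47H09, 47J20, 47J25.

## 1. Introduction

Given a real Hilbert space $H_1$, a nonempty closed convex set $C\subset H_1$ and a monotone operator $A:H_1\to H_1$, the variational inequality problem asks for $x\in C$ with

$$\langle Ax,z-x\rangle\ge0\quad\forall z\in C.\tag{1.1}$$

We write $\Omega$ for its solution set. The projection and contraction method of He [9] and of Solodov and Tseng [17] solves (1.1) with one projection onto $C$ per step. An inertial version is due to Dong et al. [7].

Systems of two coupled variational inequalities were studied by Verma [19], Ceng et al. [5] and Sahu and Singh [16]. For closed convex subsets $D_1,D_2$ of a Hilbert space $H_2$, one seeks $(x,y)\in D_1\times D_2$ with

$$\begin{cases}\langle \nu_1A_1x+y-x,\,z-y\rangle\ge0&\forall z\in D_2,\\ \langle \nu_2A_2y+x-y,\,z-x\rangle\ge0&\forall z\in D_1.\end{cases}\tag{1.2}$$

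By the characterization of metric projections, (1.2) says that $y=P_{D_2}(I-\nu_1A_1)x$ and $x=P_{D_1}(I-\nu_2A_2)y$. The first components of its solutions therefore form the fixed point set $\Gamma=F(G)$ of

$$G=P_{D_1}(I-\nu_2A_2)P_{D_2}(I-\nu_1A_1).\tag{1.3}$$

Mebawondu et al. [13] combined these problems with a fixed point problem for a composition $T=T_1\circ T_2$. For a bounded linear operator $B:H_1\to H_2$, their solution set is

$$Sol=\{x\in\Omega\cap F(T):Bx\in\Gamma\}.$$

Their algorithm, recalled in Section 3, ends each iteration with the Halpern-type [8] step

$$x_{n+1}=\alpha_nu+\beta_nx_n+\eta_nTy_n,\qquad \alpha_n+\beta_n+\eta_n=1.$$

Their main result [13, Theorem 4.1] asserts that $x_n\to P_{Sol}u$ strongly.

**Remark 1.1.** This result cannot be taken exactly as printed. The algorithm in [13] requires $\eta_n\le\beta_n\le\alpha_n$, which forces $\alpha_n\ge1/3$, while the theorem requires $\alpha_n\to0$. The literal statement is thus vacuous. Once the ordering is deleted, as it is in the experiments of [13], the statement is false (Section 5). The reason is that its proof uses three properties that do not follow from its hypotheses.

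- **(B1)** $T$ is quasi-nonexpansive. This is [13, Lemma 4.2], whose derivation presupposes a common fixed point of $T_1$ and $T_2$.
- **(B2)** $I-T$ is demiclosed at zero. This is taken from [13, Lemma 2.4], which concerns nonexpansive mappings.
- **(B3)** $A$ is hemicontinuous on $C$. The proof applies [13, Lemma 2.5], which assumes the stronger property of continuity.

We prove the theorem with the ordering deleted and (B1)–(B3) stated. No restriction is added on the dimension or the parameters, and $A$ is not assumed Lipschitz.

Proofs of results of this type usually show first that the iterates are bounded, and then apply a lemma on subsequences such as that of Maingé [12] or of Saejung and Yotkaew [15]. The proof in [13] follows this plan and expands $\|x_{n+1}-p\|^2$ six times. The short proof of Tan et al. [18] for an inertial scheme also follows it, as does the recent finite-dimensional analysis of Barros et al. [1].

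The argument closest to ours is that of Khatibzadeh and Mohebbi [10, Theorem 2.3] for strongly quasi-nonexpansive sequences. They compare distances to the anchor $u$ in place of inner products, but they too prove boundedness and then invoke [15]. Another known device, seen for instance in Colao and Foglia [6], is to keep the residual in the recursion, divided by $\alpha_n$.

**Remark 1.2.** We use both of these ideas, and our contributions are as follows.

1. The two ideas are combined in one quantity,
$$\Phi_n=\|u-x_{n+1}\|^2+R_n/\alpha_n,$$
where $R_n\ge0$ collects all the residuals. Along any subsequence on which $\Phi_n$ is bounded, the iterates are bounded and the residuals vanish. This removes both the boundedness lemma and the subsequence lemma.
2. Under (B1) and (B2) alone, we identify the strong limit for an arbitrary monotone $A$, keeping the hypothesis $\liminf\lambda_n>0$ that [13] places on the step sizes.
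3. We show by examples that each of (B1), (B2) and (B3) is needed.

Section 2 collects standard facts, with proofs. Section 3 states the assumptions and the algorithm, and Section 4 proves the theorem. The counterexamples are in Section 5, and Section 6 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence. Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$. Then $K$ is weakly closed, and the projection $P_K$ satisfies

$$\langle x-P_Kx,\,P_Kx-z\rangle\ge0\quad\forall x\in H,\ z\in K.\tag{2.1}$$

If $m=\sum_it_iz_i$ is a convex combination, then for every $p\in H$

$$\|m-p\|^2=\sum_it_i\big(\|z_i-p\|^2-\|z_i-m\|^2\big).\tag{2.2}$$

Indeed, on expanding $\|(z_i-m)+(m-p)\|^2$, the weighted cross terms sum to zero.

**Definition 2.1.** A mapping $U:K\to H$, with fixed point set $F(U)$, is

(a) *quasi-nonexpansive* if $\|Ux-p\|\le\|x-p\|$ for all $x\in K$ and $p\in F(U)$;

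(b) *$\alpha$-strongly quasi-nonexpansive*, with $\alpha>0$, if $\|Ux-p\|^2\le\|x-p\|^2-\alpha\|x-Ux\|^2$ for all such $x,p$;

(c) *firmly nonexpansive* if $\|Ux-Uy\|^2\le\|x-y\|^2-\|(I-U)x-(I-U)y\|^2$ for all $x,y\in K$, as is the case for $P_K$;

(d) *$\varrho$-inverse strongly monotone*, with $\varrho>0$, if $\langle Ux-Uy,x-y\rangle\ge\varrho\|Ux-Uy\|^2$ for all $x,y\in K$;

(e) *hemicontinuous* if $t\mapsto\langle U(x+t(y-x)),y-x\rangle$ is continuous on $[0,1]$ for all $x,y\in K$.

We call $I-U$ *demiclosed at zero* if $x_k\rightharpoonup x$ and $x_k-Ux_k\to0$ imply $Ux=x$.

The next three lemmas are classical; see [2]. Lemma 2.1(b) is Browder's principle [3], Lemma 2.2 expresses that a composition of averaged mappings is averaged, and Lemma 2.3 is Minty's lemma [14].

**Lemma 2.1.** *Let $U:K\to K$.*

*(a) If $U$ is quasi-nonexpansive, then $F(U)$ is closed and convex.*

*(b) If $U$ is nonexpansive, then $I-U$ is demiclosed at zero.*

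**Proof.** (a) We have $F(U)=\bigcap_{x\in K}\{p\in K:\|Ux-p\|^2\le\|x-p\|^2\}$; for the inclusion $\supset$, take $x=p$. Each of these inequalities is affine in $p$.

(b) Let $x_k\rightharpoonup x$ and $h_k=x_k-Ux_k\to0$, and put $h=x-Ux$. Expanding $\|(x_k-x)-(h_k-h)\|^2\le\|x_k-x\|^2$ gives $\|h_k-h\|^2\le2\langle x_k-x,h_k-h\rangle\to0$. Hence $h=0$. □

**Lemma 2.2.** *Let $D_1\subset E$ and $D_2$ be nonempty closed convex subsets of $H_2$. For $i=1,2$, let $A_i$ be $\varrho_i$-inverse strongly monotone, on $E$ and $D_2$ respectively, and let $\nu_i\in(0,2\varrho_i)$. Then the mapping $G:E\to E$ in (1.3) is nonexpansive, and there is $c>0$ such that*

$$2\langle x-p,\,x-Gx\rangle\ge(1+c)\|x-Gx\|^2\quad\forall x\in E,\ p\in F(G).\tag{2.3}$$

**Proof.** Let $d_0=x-y$, and let $d_1,\dots,d_4$ be the differences of the images of $x$ and $y$ after each of the four factors of $G$. By Definition 2.1(c) and (d),

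$$\|d_i\|^2\le\|d_{i-1}\|^2-\kappa\|d_{i-1}-d_i\|^2,\qquad \kappa=\min\{1,\ 2\varrho_1/\nu_1-1,\ 2\varrho_2/\nu_2-1\}>0.$$

Summing and using the Cauchy–Schwarz inequality gives $\|d_4\|^2\le\|d_0\|^2-c\|d_0-d_4\|^2$ with $c=\kappa/4$. So $G$ is nonexpansive. For $y=p$ we have $d_4=d_0-(x-Gx)$, and expansion gives (2.3). □

**Lemma 2.3.** *Let $A$ be monotone, and put*

$$M=\{x\in C:\langle Az,z-x\rangle\ge0\ \ \forall z\in C\}.$$

*Then $M$ is closed and convex, and $\Omega\subset M$. If $A$ is hemicontinuous on $C$, then $\Omega=M$.*

**Proof.** The inequalities defining $M$ are affine in $x$, and monotonicity gives $\Omega\subset M$. For $x\in M$ and $y\in C$, take $z=x+t(y-x)$, divide by $t$ and let $t\downarrow0$. Under hemicontinuity this gives $\langle Ax,y-x\rangle\ge0$. □

## 3. The Algorithm

**Assumption A.** The data are those of [13].

1. $C\subset H_1$ and $D_1,D_2\subset H_2$ are nonempty, closed and convex, and $B:H_1\to H_2$ is bounded and linear.
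2. $A:H_1\to H_1$ is monotone.
3. $A_1,A_2,\nu_1,\nu_2$ and $G:E\to E$ are as in Lemma 2.2.
4. $T_1:H_1\to H_1$ is $\alpha$-strongly quasi-nonexpansive, $T_2:H_1\to H_1$ is firmly nonexpansive, and $T=T_1\circ T_2$.
5. $Sol\ne\emptyset$.

**Algorithm 3.1** ([13]).

**Initialization.** Take $u,x_0,x_1\in H_1$, $\mu\in(0,1)$ and $\lambda_1,\sigma>0$. Take $\alpha_n,\beta_n,\eta_n\in(0,1)$ with sum $1$, and $\epsilon_n>0$ with $\epsilon_n/\alpha_n\to0$.

**Step 1.** Choose $\theta_n\ge0$ with $\theta_n\|x_n-x_{n-1}\|\le\epsilon_n$, and set $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Set

$$u_n=P_C(w_n-\lambda_nAw_n),\qquad b_n=w_n-u_n-\lambda_n(Aw_n-Au_n),\qquad v_n=w_n-\tau_nb_n,$$

where $\tau_n=\langle w_n-u_n,b_n\rangle/\|b_n\|^2$ if $b_n\neq0$, and $\tau_n=0$ otherwise. Update

$$\lambda_{n+1}=\begin{cases}\min\left\{\lambda_n,\dfrac{\mu\|w_n-u_n\|}{\|Aw_n-Au_n\|}\right\},&Aw_n\ne Au_n,\\ \lambda_n,&\text{otherwise.}\end{cases}\tag{3.1}$$

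**Step 3.** Set $r_n=(I-G)Bv_n$ and $y_n=v_n-\sigma_nB^*r_n$, where

$$\sigma_n\ge\sigma,\qquad\sigma_n\|B^*r_n\|^2\le\|r_n\|^2.\tag{3.2}$$

**Step 4.** Set $x_{n+1}=\alpha_nu+\beta_nx_n+\eta_nTy_n$.

**Remark 3.1.** Every choice of parameters in [13] is covered. There $\sigma_n$ lies in $(\sigma,\|r_n\|^2/\|B^*r_n\|^2-\sigma)$ when $r_n\ne0$, and its value has no effect when $r_n=0$.

Step 3 presupposes $Bv_n\in E$, and this is understood whenever we speak of a generated sequence. The paper [13] takes $E=D_1$. We also allow $E=H_2$, where the requirement is automatic; the set $\Gamma\subset D_1$ is the same in both cases. Finally, the theorem concerns the infinite sequence, so we omit the stopping test of [13].

## 4. Convergence Analysis

The first lemma serves only to verify (B1) and (B2) from conditions on $T_1$ and $T_2$. Its part (b) is a standard property of compositions [4], and it corrects [13, Lemmas 4.1 and 4.2].

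**Lemma 4.1.** *Under Assumption A, conditions (B1) and (B2) hold in each of these cases:*

*(a) $T_1$ is nonexpansive;*

*(b) $F(T_1)\cap F(T_2)\ne\emptyset$ and $I-T_1$ is demiclosed at zero.*

**Proof.** In case (a), $T$ is nonexpansive and Lemma 2.1(b) applies. In case (b), for any common fixed point $p$,

$$\|x-T_2x\|^2+\alpha\|T_2x-Tx\|^2\le\|x-p\|^2-\|Tx-p\|^2.$$

Taking $x\in F(T)$ shows that $F(T)=F(T_1)\cap F(T_2)$, so the inequality gives (B1). If $x_k\rightharpoonup x$ and $x_k-Tx_k\to0$, its right side tends to $0$ along $x_k$. Thus $(I-T_2)x_k\to0$, $T_2x_k\rightharpoonup x$ and $(I-T_1)T_2x_k\to0$. Demiclosedness of $I-T_2$ and $I-T_1$ gives $x\in F(T)$. □

We work with the set

$$S=\{x\in M\cap F(T):Bx\in\Gamma\}\supset Sol.$$

Under Assumption A and (B1), it is nonempty, closed and convex by Lemmas 2.1–2.3. Also, (2.1) and monotonicity give

$$\langle b_n,u_n-z\rangle\ge\lambda_n\langle Au_n,u_n-z\rangle\ge\lambda_n\langle Az,u_n-z\rangle\quad\forall z\in C.\tag{4.1}$$

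**Lemma 4.2.** *Suppose that Assumption A and (B1) hold and that $\liminf\lambda_n>0$. Fix $q\in(\mu,1)$ and $p\in S$. For all large $n$,*

$$(1-q)\|w_n-u_n\|\le\|b_n\|\le2\|w_n-v_n\|,\tag{4.2}$$

$$\|Ty_n-p\|^2\le\|w_n-p\|^2-\|w_n-v_n\|^2-c\,\sigma_n\|r_n\|^2.\tag{4.3}$$

**Proof.** The sequence $\{\lambda_n\}$ is nonincreasing with a positive limit, so $\mu\lambda_n/\lambda_{n+1}\le q$ for large $n$. For these $n$, (3.1) gives

$$\|(w_n-u_n)-b_n\|=\lambda_n\|Aw_n-Au_n\|\le q\|w_n-u_n\|.$$

The first inequality in (4.2) follows from the triangle inequality. Squaring the display gives $\|b_n\|^2\le2\langle w_n-u_n,b_n\rangle$. So $\tau_n\ge1/2$ unless $b_n=0$, which proves the second inequality.

Since $p\in M$ and $u_n\in C$, the middle term of (4.1) is nonnegative for $z=p$. Hence $\langle b_n,w_n-p\rangle\ge\langle b_n,w_n-u_n\rangle=\tau_n\|b_n\|^2$, and

$$\|v_n-p\|^2=\|w_n-p\|^2-2\tau_n\langle b_n,w_n-p\rangle+\tau_n^2\|b_n\|^2\le\|w_n-p\|^2-\|w_n-v_n\|^2.$$

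By (2.3) and (3.2),

$$\|y_n-p\|^2=\|v_n-p\|^2-2\sigma_n\langle Bv_n-Bp,r_n\rangle+\sigma_n^2\|B^*r_n\|^2\le\|v_n-p\|^2-c\,\sigma_n\|r_n\|^2.$$

These two estimates and (B1) give (4.3). □

**Theorem 4.1.** *Suppose that Assumption A, (B1) and (B2) hold. Let $\{x_n\}$ be generated by Algorithm 3.1 with*

$$\alpha_n\to0,\qquad\sum_n\alpha_n=\infty,\qquad\liminf\beta_n>0,\qquad\liminf\eta_n>0,\qquad\liminf\lambda_n>0.$$

*Then $\{x_n\}$ converges strongly to $P_Su$. If (B3) also holds, then $S=Sol$, and $\{x_n\}$ converges strongly to $P_{Sol}u$.*

**Proof.** The last assertion follows from the first and Lemma 2.3. Put $p=P_Su$, $a_n=\|x_n-p\|^2$, and

$$R_n=\beta_n\|x_n-x_{n+1}\|^2+\eta_n\big(\|Ty_n-x_{n+1}\|^2+\|w_n-v_n\|^2+c\,\sigma_n\|r_n\|^2\big),$$

$$\Phi_n=\|u-x_{n+1}\|^2+R_n/\alpha_n.$$

Apply (2.2) to Step 4 and insert (4.3). For large $n$ this gives

$$a_{n+1}\le\beta_na_n+\eta_n\|w_n-p\|^2+\alpha_n\big(\|u-p\|^2-\Phi_n\big).$$

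By Step 1, $\|w_n-p\|^2\le(\sqrt{a_n}+\epsilon_n)^2\le(1+\alpha_n/2)a_n+3\epsilon_n^2/\alpha_n$. Therefore

$$a_{n+1}\le\Big(1-\frac{\alpha_n}2\Big)a_n+\alpha_n\Big(\|u-p\|^2-\Phi_n+\frac{3\epsilon_n^2}{\alpha_n^2}\Big).\tag{4.4}$$

We claim that

$$\ell:=\liminf_{n\to\infty}\Phi_n\ge\|u-p\|^2.\tag{4.5}$$

We may assume $\ell<\infty$. Take a subsequence along which $\Phi_n\to\ell$; all limits in the proof of the claim are along it. Then $x_{n+1}$ is bounded and $R_n\le\alpha_n\Phi_n\to0$. After a further extraction, $x_{n+1}\rightharpoonup\bar x$, with $\|u-\bar x\|^2\le\ell$ by weak lower semicontinuity of the norm. Since $p$ is the point of $S$ nearest to $u$, it suffices to show that $\bar x\in S$.

As $\beta_n$ and $\eta_n$ stay away from $0$, each of the four terms

$$\|x_n-x_{n+1}\|,\qquad\|Ty_n-x_{n+1}\|,\qquad\|w_n-v_n\|,\qquad\sigma_n\|r_n\|^2$$

tends to $0$. By (4.2), $b_n\to0$ and $w_n-u_n\to0$. By (3.2), $r_n\to0$ and $\|y_n-v_n\|^2\le\sigma_n\|r_n\|^2\to0$. Also $\|w_n-x_n\|\le\epsilon_n\to0$. Thus $u_n$, $v_n$, $y_n$ and $Ty_n$ all differ from $x_{n+1}$ by null sequences, and so converge weakly to $\bar x$. The three conditions defining $S$ now follow.

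- Since $y_n-Ty_n\to0$, (B2) gives $\bar x\in F(T)$.
- Since $Bv_n\rightharpoonup B\bar x$ and $(I-G)Bv_n\to0$, Lemma 2.1(b) gives $B\bar x\in\Gamma$.
- Since $u_n\in C$, we have $\bar x\in C$. As $b_n\to0$ and $\lim\lambda_n>0$, passing to the limit in (4.1) gives $\langle Az,\bar x-z\rangle\le0$ for all $z\in C$. Hence $\bar x\in M$.

This proves (4.5).

Now let $\delta>0$. By (4.5) and $\epsilon_n/\alpha_n\to0$, the last bracket in (4.4) is at most $\delta/2$ from some index $N$ on. So $a_{n+1}-\delta\le(1-\alpha_n/2)(a_n-\delta)$ for $n\ge N$, and

$$a_{n+1}-\delta\le(a_N-\delta)\prod_{k=N}^n\Big(1-\frac{\alpha_k}2\Big)\longrightarrow0,$$

because $\sum\alpha_k=\infty$. Hence $\limsup a_n\le\delta$ for every $\delta>0$, that is, $x_n\to p$. □

**Remark 4.1.**

1. The last paragraph of the proof is the elementary argument behind Xu's lemma [20]. The two estimates that make up (4.3) are the usual ones for a projection and contraction step [9, 17] and for a self-adaptive split feasibility step [11].
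2. The proof uses $T$ only through (B1) and (B2), so it applies to any mapping with these two properties.
3. Two further gaps in [13] do not arise here. Equation (4.20) there discards the factor $\sigma_n$, which is not known to be bounded; we use (3.2) and the constant $c>0$. After (4.36) there, norm convergence of $Bv_{n_k}$ is inferred from weak convergence; we need only weak convergence.

## 5. Examples

Each example satisfies Assumption A, all the parameter conditions of [13, Theorem 4.1] other than the contradictory ordering, and two of (B1)–(B3). In each, $P_{Sol}u$ exists and $\{x_n\}$ does not converge to it.

Throughout, $H_1=H_2=C=D_1=D_2=E$, $B=I$ and $A_1=A_2=0$, so that $G=I$. We take $x_0=x_1$ and

$$\theta_n=0,\qquad\alpha_n=\frac1{n+5},\qquad\eta_n=\frac12,\qquad\beta_n=\frac12-\alpha_n\ge\frac13.$$

In all three examples $Ax_n=0$ for every $n$. Hence $w_n=u_n=v_n=y_n=x_n$, $\lambda_n=\lambda_1$, and

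$$x_{n+1}=\alpha_nu+\beta_nx_n+\tfrac12Tx_n.$$

The stopping test of [13] would not help: it would return $x_1$, which differs from $P_{Sol}u$ in each case.

We use the following observation. A mapping $T_1:\mathbb R\to\mathbb R$ with $F(T_1)=\{0\}$ is $1$-strongly quasi-nonexpansive if $T_1x$ always lies between $0$ and $x$, since then $(T_1x)^2+(x-T_1x)^2\le x^2$.

**Example 5.1** ((B1) is needed). On $\mathbb R$, let $A=0$, $T_1x=P_{[0,2]}(4x-9)$ and $T_2x=(x+4)/2$. The observation applies to $T_1$, and $T_2$ is firmly nonexpansive. The composition $Tx=P_{[0,2]}(2x-1)$ is continuous, so (B2) holds, and $Sol=\{0,1,2\}$.

Take $u=0$ and $x_1=2$. If $x_n\ge3/2$, then $Tx_n=2$ and $x_{n+1}\ge\frac13\cdot\frac32+1=\frac32$. Thus $x_n\ge3/2$ for all $n$, whereas $P_{Sol}u=0$.

**Example 5.2** ((B2) is needed). On $\mathbb R$, let $A=0$ and $T_2=I$. Let $T_1x=1$ for $x>1$ and $T_1x=0$ for $x\le1$. The observation applies to $T=T_1$, so (B1) holds, and $Sol=\{0\}$.

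Take $u=x_1=2$. If $x_n>1$, then $x_{n+1}=2\alpha_n+\beta_nx_n+\frac12>1$. Thus $x_n>1$ for all $n$, whereas $P_{Sol}u=0$.

**Example 5.3** ((B3) is needed for the limit to lie in $Sol$). On $\mathbb R^2$, let $T_1=I$ and $T_2(s,t)=(s,0)$, so that (B1) and (B2) hold. Let

$$A(s,t)=\begin{cases}(0,0),&t<0\ \text{ or }\ (s,t)=(0,0),\\(0,1),&\text{otherwise.}\end{cases}$$

This operator is monotone, because it equals $(0,1)$ only where $t\ge0$ and $(0,0)$ only where $t\le0$. Here $\Omega$ is the zero set of $A$, so $Sol=\{(0,0)\}$.

Take $u=(1,0)$ and $x_1=(1,-1)$. By induction, $x_n=(1,t_n)$ with $t_{n+1}=\beta_nt_n<0$. Hence $x_n\to(1,0)\notin Sol$. This limit is $P_Su$, as Theorem 4.1 predicts.

## 6. Conclusion

The strong convergence theorem of [13] holds once its contradictory ordering of the parameters is deleted and conditions (B1)–(B3) are stated, and none of these conditions can be omitted. The proof reduces to the recursion (4.4) and the lower bound (4.5). The iterates need to be bounded only along one subsequence, and there the bound comes from the definition of $\Phi_n$.

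## References

[1] P. Barros, V. Guigues, R. Behling and L.-R. Santos, *New operator designs for Halpern iterations with explicit rates under Hölder error bounds*, arXiv:2601.14451, 2026.

[2] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[3] F. E. Browder, *Semicontractive and semiaccretive nonlinear mappings in Banach spaces*, Bull. Amer. Math. Soc., 1968, 74, 660–665.

[4] A. Cegielski, *Iterative Methods for Fixed Point Problems in Hilbert Spaces*, Lecture Notes in Math. 2057, Springer, 2012.

[5] L. Ceng, C. Wang and J. Yao, *Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities*, Math. Methods Oper. Res., 2008, 67, 375–390.

[6] V. Colao and K. R. Foglia, *On the convergence of HalpernSGD*, arXiv:2601.18906, 2026.

[7] Q. L. Dong, Y. J. Cho, L. Zhong and Th. M. Rassias, *Inertial projection and contraction algorithms for variational inequalities*, J. Glob. Optim., 2018, 70, 687–704.

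[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., 1967, 73, 957–961.

[9] B. He, *A class of projection and contraction methods for monotone variational inequalities*, Appl. Math. Optim., 1997, 35, 69–76.

[10] H. Khatibzadeh and V. Mohebbi, *On the iterations of a sequence of strongly quasi-nonexpansive mappings with applications*, arXiv:1611.02979, 2016.

[11] G. López, V. Martín-Márquez, F. Wang and H.-K. Xu, *Solving the split feasibility problem without prior knowledge of matrix norms*, Inverse Problems, 2012, 28, 085004.

[12] P.-E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., 2008, 16, 899–912.

[13] A. A. Mebawondu, L. O. Jolaoso, H. A. Abass, O. K. Oyewole and K. O. Aremu, *A strong convergence Halpern-type inertial algorithm for solving system of split variational inequalities and fixed point problems*, J. Appl. Anal. Comput., 2021, 11(6), 2762–2791.

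[14] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J., 1962, 29, 341–346.

[15] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., 2012, 75, 742–750.

[16] D. R. Sahu and A. K. Singh, *Inertial iterative algorithms for common solution of variational inequality and system of variational inequalities problems*, J. Appl. Math. Comput., published online 2020.

[17] M. V. Solodov and P. Tseng, *Modified projection-type methods for monotone variational inequalities*, SIAM J. Control Optim., 1996, 34, 1814–1830.

[18] B. Tan, Z. Zhou and S. Li, *Strong convergence of modified inertial Mann algorithms for nonexpansive mappings*, arXiv:2001.07346, 2020.

[19] R. U. Verma, *On a new system of nonlinear variational inequalities and associated iterative algorithms*, Math. Sci. Res. Hot-Line, 1999, 3(8), 65–68.

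[20] H.-K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., 2002, 66, 240–256.
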